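\documentclass[conference,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\ind}{\mathds{1}}
\allowdisplaybreaks[4]

\begin{document}

\title{A Short Proof for Covert Multi-Access Communication with a Non-Covert User}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the rate region that Bounhar, Sarkiss, and Wigger found for a discrete memoryless multi-access channel with two binary-input covert users, one non-covert user, and a warden. We make the usual absolute-continuity and non-degeneracy assumptions. As in the original work, the coding scheme lets one covert user pad its codeword with private random symbols, whereas the converse concerns deterministic encoders. One single-letter moment bound gives both the reliability and the undetectability of the covert messages. In the converse, one divergence inequality bounds both the codeword weights and the keys. The same proof determines the exact region of deterministic encoders. This region equals the original one when the covert users perturb the warden's output in non-negatively correlated directions, and it can be strictly smaller otherwise.
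\end{abstract}

\section{Introduction}
A sensor that shares a receiver with ordinary devices may have to conceal the very fact that it is transmitting. Such covert communication typically obeys a \emph{square-root law}: $n$ channel uses carry on the order of $\sqrt n$ bits \cite{bash}. The optimal constants for discrete memoryless channels were found in \cite{bloch,wang}, and for Multiple Access Channels (MACs) in \cite{ab}. Bounhar, Sarkiss, and Wigger added a non-covert user, first next to one covert user \cite{mixing} and then next to two \cite{source}. The main result of the latter work, \cite[Theorem~2]{source}, describes the tradeoff between the three message rates and the two secret-key rates. Its proof is sketched there and detailed in the appendices of the long version \cite{long}, whose scheme decodes with a typicality test and two threshold tests. These works build on \cite{ab}, which uses Bernstein's inequality for achievability and bounds the keys by expanding several multi-user mutual informations.

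This paper proves both directions of the result, with six phases, under the standard assumptions (A1) and (A2) below. Two steps account for the simplification.
\begin{itemize}
\item We bound one single-letter moment (Lemma~\ref{lem:moment}). A negative exponent controls the decoding errors of the covert users, and a positive exponent controls the warden's divergence. Typical sets, thresholds, and tail inequalities are not needed.
\item The divergence from a product distribution is at least the sum of the marginal divergences. This is known to bound the codeword weights. Applied again, conditionally on one user's codeword, it gives that user's key bound in the single display \eqref{eq:key}.
\end{itemize}

The statement in \cite{source} needs one clarification. Its model and converse have deterministic encoders, but its scheme \cite[Section~IV-B]{source} lets one user send private random symbols. We prove each direction for the encoders with which \cite{source} treats it. Neither qualification can simply be dropped: the ``if'' part is false for deterministic encoders, and the ``only if'' part is false for arbitrary randomized encoders (Section~\ref{sec:examples}). We also obtain an exact ``if and only if'' for deterministic encoders. The preliminary coding theorem \cite[Theorem~1]{source} is proved in a corrected form, as explained after Theorem~\ref{th:code}.

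Our tools are known. The multiplexing and the padding come from \cite{mixing,source}. The decoding bound is a simple form of Gallager's \cite{gallager}. The resolvability bound is a two-user form of Hayashi's \cite{hayashi06,hayashi11}, see also \cite{hou}. Exponential bounds of this kind were applied to sparse single-user codes in \cite{tbt,lentner}. The use of Pinsker's inequality follows \cite{bloch}. The converse extends the single-user arguments of \cite{bloch,wang} and, like \cite{mixing}, reduces the number of phases before passing to the limit.

\section{Notation}
We mostly keep the notation of \cite{source}. Logarithms are natural, $\D(\cdot\|\cdot)$ is the Kullback-Leibler divergence, $h$ is the binary entropy function, and $\ll$ denotes absolute continuity. The index $\ell$ always ranges over $\{1,2\}$. For a non-negative pair $a=(a_1,a_2)$ we put $|a|=a_1+a_2$. We also write $0=(0,0)$, $e_1=(1,0)$, and $e_2=(0,1)$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform over the time slots.

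\section{Problem Statement}
Users 1 and 2 have inputs in $\{0,1\}$, and User 3 has a finite input alphabet $\mathcal X_3$. The receiver and the warden observe the finite-valued outputs of the memoryless channels $\Gamma_{Y|X_1X_2X_3}$ and $\Gamma_{Z|X_1X_2X_3}$. The messages $W_1,W_2,W_3$ and the keys $S_1,S_2$ are independent and uniform over sets of sizes $\M_1,\M_2,\M_3,\K_1,\K_2$. User 3 always sends a codeword $x_3^n(W_3)$.

\noindent\textit{\underline{Under $\Hy=0$:}} Both covert inputs are $0^n$. The receiver decodes $W_3$, with average error probability $P_{e,0}$.

\noindent\textit{\underline{Under $\Hy=1$:}} User $\ell$ sends a codeword $x_\ell^n(W_\ell,S_\ell)$. The receiver decodes $(W_1,W_2,W_3)$, with average error probability $P_{e,1}$.

We call such a code \emph{deterministic}. In a \emph{padded} code, one covert user may instead fill a fixed set of slots with independent Bernoulli symbols that it draws privately.

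The receiver knows $\Hy$ and both keys. The warden knows the code and $W_3$. Let $\widehat Q_{w_3}$ and $Q^0_{w_3}$ be the laws of $Z^n$ given $W_3=w_3$ under $\Hy=1$ and $\Hy=0$, respectively, and set
\begin{equation}
\delta_{n,w_3}\triangleq\D(\widehat Q_{w_3}\|Q^0_{w_3}),\qquad \delta_n\triangleq\E[\delta_{n,W_3}].
\end{equation}

For $a\in[0,1]^2$, let $\Gamma^Y_{a,x_3}$ and $\Gamma^Z_{a,x_3}$ be the output laws when $X_3=x_3$ and the covert inputs are independent with $\Pr[X_\ell=1]=a_\ell$. On the support of $\Gamma^Z_{0,x_3}$ define $f_{\ell,x_3}\triangleq\Gamma^Z_{e_\ell,x_3}/\Gamma^Z_{0,x_3}-1$. For non-negative pairs $\rho$, let
\begin{equation}
v(\rho,x_3)\triangleq\sum_z\Gamma^Z_{0,x_3}(z)\Big(\sum_\ell\rho_\ell f_{\ell,x_3}(z)\Big)^2 .
\end{equation}
This is the quantity $(\rho_1+\rho_2)^2\chi^2(\rho_1,\rho_2,x_3)$ of \cite{source,long}.\footnote{The weight $\Gamma^Z_{0,x_3}(z)$ is missing from \cite[Eq.~(24)]{source}. The misprint is corrected in \cite[Eq.~(31)]{long}.}

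Throughout, we assume that for every $x_3$, every $\ell$, and every non-zero $a\in[0,1]^2$:
\begin{itemize}
\item[(A1)] $\Gamma^Y_{e_\ell,x_3}\ll\Gamma^Y_{0,x_3}$ and $\Gamma^Z_{a,x_3}\ll\Gamma^Z_{0,x_3}$;
\item[(A2)] $\Gamma^Z_{a,x_3}\neq\Gamma^Z_{0,x_3}$ and $v(a,x_3)>0$.
\end{itemize}
These conditions place the channel in the square-root regime, and \cite{source} leaves them implicit. The condition on $Y$ is from \cite[Eq.~(27)]{long}. The conditions on $Z$ are those of \cite[Section~III]{ab}, whose lemmas \cite{source} invokes.

\section{Coding Scheme, Main Result, and Examples}

\subsection{Coding Scheme}
\textit{\underline{Code construction:}} The \emph{parameters} of the scheme are a number of phases $\tau$, a pmf $P_{TX_3}$ on $\{1,\ldots,\tau\}\times\mathcal X_3$, and non-negative pairs $\rho_t=(\rho_{1,t},\rho_{2,t})$. We also fix a sequence with
\begin{equation}\label{eq:omega}
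\omega_n\to0,\qquad \omega_n\sqrt n/\log n\to\infty,
\end{equation}
and abbreviate $\alpha\triangleq\omega_n/\sqrt n$.

Draw phase labels $T_1,\ldots,T_n$ i.i.d.\ from $P_T$. They are part of the code. Given the labels, draw all of the following symbols independently:
\begin{itemize}
\item $\M_\ell\K_\ell$ codewords $C_\ell^n(w_\ell,s_\ell)$ for User $\ell$, whose $i$-th symbols are Bernoulli$(\alpha\rho_{\ell,T_i})$;
\item $2\M_3-1$ codewords $X_3^n(w_3)$ for User 3, whose $i$-th symbols follow $P_{X_3|T}(\cdot|T_i)$. Only $\M_3$ of them will be kept.
\end{itemize}

\textit{\underline{Encoding:}} Each active user sends the codeword selected by its message and, for a covert user, its key.

\textit{\underline{Decoding:}} Let $P$ be the joint law of the variables of one slot, averaged over the random code, under the hypothesis in force.
\begin{enumerate}
\item The guess $\widehat W_3$ maximizes $\prod_iP(Y_i|T_i,X_{3,i}(w_3))$.
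\item Under $\Hy=1$, the guess $\widehat W_\ell$ then maximizes
\[
\textstyle\prod_iP\big(Y_i\,\big|\,T_i,X_{3,i}(\widehat W_3),C_{\ell,i}(w_\ell,S_\ell)\big).
\]
\end{enumerate}

\subsection{Generalization of the Coding Scheme}
Let $\phi_1,\phi_2\in[0,1]$ and $\phi\triangleq\max\{\phi_1,\phi_2\}$. Give each slot a second, independent label $U_i$, uniform on $(0,1]$, which accompanies $T_i$ in the decoding rules. The $i$-th code symbols of User $\ell$ are now Bernoulli$(\alpha\rho_{\ell,T_i}\ind\{U_i\le\phi_\ell\})$. If $\phi_\ell<U_i\le\phi$, the user sends a private Bernoulli$(\alpha\rho_{\ell,T_i})$ symbol in place of the code symbol. Each realization of this construction is a padded code, and it is deterministic if $\phi_1=\phi_2$.

\subsection{Main Results}
With each choice of parameters we associate the six numbers
\begin{align}
A_\ell&\triangleq\E\big[\rho_{\ell,T}\,\D(\Gamma^Y_{e_\ell,X_3}\|\Gamma^Y_{0,X_3})\big],\\
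B_\ell&\triangleq\E\big[\rho_{\ell,T}\,\D(\Gamma^Z_{e_\ell,X_3}\|\Gamma^Z_{0,X_3})\big],\\
V&\triangleq\E[v(\rho_T,X_3)],\\
J&\triangleq\I(X_3;Y\mid X_1=0,X_2=0,T).
\end{align}

\begin{theorem}\label{th:code}
Assume (A1) and (A2). Fix parameters, $\phi_1,\phi_2\in[0,1]$, $\xi\in(0,1)$, and a sequence satisfying \eqref{eq:omega}. For all sequences of sizes with
\begin{align}
\log\M_\ell&\le(1-\xi)\,\phi_\ell\,\omega_n\sqrt n\,A_\ell,\label{eq:sizeM}\\
\log(\M_\ell\K_\ell)&\ge(1+\xi)\,\phi_\ell\,\omega_n\sqrt n\,B_\ell,\label{eq:sizeK}\\
\log\M_3&\le(1-\xi)\,nJ,\label{eq:size3}
\end{align}
there are padded codes for which $P_{e,0},P_{e,1}\to0$ and
\begin{equation}
\max_{w_3}\big|\delta_{n,w_3}/\omega_n^2-\phi V/2\big|\to0 .
\end{equation}
The codes can be taken deterministic if $\phi_1=\phi_2$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:ach}.
\end{IEEEproof}

This is \cite[Theorem~1]{source} with two corrections. First, the key sizes and the factor $\phi$ are as revised in \cite[Theorem~1]{long}. Second, both papers require only $\omega_n\sqrt n-\log n\to\infty$ in \eqref{eq:omega}, which is not enough (Example~4). The second correction does not affect the rate region, for which $\omega_n=n^{-1/4}$ will do.

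A non-negative tuple $(r_1,r_2,R_3,k_1,k_2)$ is \emph{achievable} if a sequence of codes with $\delta_n>0$ satisfies $P_{e,0},P_{e,1}\to0$, $\max_{w_3}\delta_{n,w_3}\to0$, and
\begin{equation}
\frac{\log\M_\ell}{\sqrt{n\delta_n}}\to r_\ell,\quad
\frac{\log\M_3}{n}\to R_3,\quad
\frac{\log\K_\ell}{\sqrt{n\delta_n}}\to k_\ell .
\end{equation}
The region $\mathcal R$ of \cite[Theorem~2]{source} consists of the non-negative tuples for which
\begin{equation}\label{eq:region}
\begin{gathered}
r_\ell=\beta_\ell\sqrt{2/V}\,A_\ell,\qquad R_3\le J,\\
k_\ell\ge\beta_\ell\sqrt{2/V}\,(B_\ell-A_\ell)
\end{gathered}
\end{equation}
holds for some $\beta_1,\beta_2\in[0,1]$ and some parameters with $\tau\le6$ and $V>0$.\footnote{In \cite{source}, $\rho_{\ell,t}$ and $\beta_\ell$ are written as positive. The value zero has to be admitted to cover boundary tuples, such as those with a silent user.}

\begin{theorem}\label{th:region}
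Assume (A1) and (A2).
\begin{enumerate}
\item[(a)] Every tuple in $\mathcal R$ is achievable with padded codes.
\item[(b)] Every tuple achievable with deterministic codes lies in $\mathcal R$. More precisely, a non-negative tuple is achievable with deterministic codes if, and only if, some parameters with $\tau\le6$ satisfy
\begin{equation}\label{eq:det}
r_\ell\le A_\ell,\ \ r_\ell+k_\ell\ge B_\ell,\ \ R_3\le J,\ \ V\le2 .
\end{equation}
\item[(c)] Deterministic codes achieve exactly $\mathcal R$ if, for all $x_3$,
\begin{equation}\label{eq:cross}
\textstyle\sum_z\Gamma^Z_{0,x_3}(z)f_{1,x_3}(z)f_{2,x_3}(z)\ge0 .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The necessity of \eqref{eq:det} is proved in Section~\ref{sec:conv}. For the remaining claims, relax \eqref{eq:region} to
\begin{equation}\label{eq:relax}
\begin{gathered}
r_\ell\le\beta_\ell\sqrt{2/V}\,A_\ell,\qquad R_3\le J,\\
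r_\ell+k_\ell\ge\beta_\ell\sqrt{2/V}\,B_\ell .
\end{gathered}
\end{equation}
This describes the same set $\mathcal R$, because $\beta_\ell$ can be lowered until the first inequality is tight.

Moreover, \eqref{eq:det} implies \eqref{eq:relax} with $\beta_1=\beta_2$. If $V>0$, take $\beta_\ell=\sqrt{V/2}$. If $V=0$, then $\rho_T=0$ almost surely and $r_1=r_2=0$, so we may take $\beta_\ell=0$ and reset all $\rho_{\ell,t}$ to $1$. For (a) and (b), it thus suffices to achieve \eqref{eq:relax}, and to do so with deterministic codes when $\beta_1=\beta_2$.

Suppose that $\beta\triangleq\max\{\beta_1,\beta_2\}>0$. Put $\phi_\ell=\beta\beta_\ell$, $\omega_n=n^{-1/4}$, and $\nu_n=\beta\omega_n\sqrt{nV/2}$. The sizes
\begin{gather*}
\M_\ell=\big\lfloor e^{(1-\xi)r_\ell\nu_n}\big\rfloor,\qquad
\M_3=\big\lfloor e^{(1-\xi)nR_3}\big\rfloor,\\
\K_\ell=\big\lceil e^{(1+\xi)(r_\ell+k_\ell)\nu_n}/\M_\ell\big\rceil
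\end{gather*}
satisfy \eqref{eq:sizeM}--\eqref{eq:size3}. Theorem~\ref{th:code} gives codes with $\sqrt{n\delta_n}/\nu_n\to1$, whose rates are $(1-\xi)r_\ell$, $(1-\xi)R_3$, and $(1+\xi)k_\ell+2\xi r_\ell$. For either class of codes, the achievable set is closed by the usual diagonal argument, so we can let $\xi\to0$. If $\beta=0$, apply the previous case with $\beta_1=\beta_2=\epsilon$ and key rates $k_\ell+\epsilon\sqrt{2/V}B_\ell$, and let $\epsilon\to0$.

Finally, under \eqref{eq:cross} the function $v$ is non-decreasing in each $\rho_\ell\ge0$. Replacing $\rho_{\ell,t}$ by $\beta_\ell\sqrt{2/V}\rho_{\ell,t}$ then turns \eqref{eq:relax} into \eqref{eq:det}, which proves (c).
\end{IEEEproof}

\subsection{Numerical Examples}\label{sec:examples}
The first example illustrates part (c), and the other three explain the qualifications in the theorems. None of them is used in the proofs.

\textit{Example 1:} Consider the channels of \cite[Section~IV-D]{source}. All entries are positive, so (A1) holds. Every non-zero covert input makes the warden's fifth symbol more likely, so (A2) holds. The sums in \eqref{eq:cross} are approximately $7.10$ and $0.58$. Deterministic codes therefore achieve exactly $\mathcal R$.

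\textit{Example 2 (padding can be necessary):} Let $|\mathcal X_3|=1$. For the inputs $00,01,10,11$, let both channels have the output laws
\[
(\tfrac13,\tfrac13,\tfrac13),\ (\tfrac14,\tfrac12,\tfrac14),\ (\tfrac12,\tfrac14,\tfrac14),\ (\tfrac38,\tfrac38,\tfrac14).
\]
Then $v(\rho)=(\rho_1^2-\rho_1\rho_2+\rho_2^2)/8$, (A1) and (A2) hold, and $A_\ell=B_\ell=D\,\E[\rho_{\ell,T}]$ with $D=\frac12\log\frac98$. One phase with $\rho=(2,1)$ and $(\beta_1,\beta_2)=(1,\frac12)$ shows that $\mathcal R$ contains the tuple with $r=(8,2)D/\sqrt3$ and $R_3=k_1=k_2=0$. For this tuple, $v(r/D)=13/6$. With zero key rates, however, \eqref{eq:det} forces $r/D=\E[\rho_T]$, and convexity gives $v(r/D)\le V\le2$. Deterministic codes cannot achieve the tuple.

\textit{Example 3 (general randomization can exceed $\mathcal R$):} Let $|\mathcal X_3|=1$ and let the outputs be binary. Let $(\Pr[Y=1],\Pr[Z=1])$ be $(0.01,0.5)$ for the input $00$ and $(0.25,1)$ for all other inputs. The divergences in $A_\ell$ and $B_\ell$ are approximately $0.60$ and $0.69$. Within $\mathcal R$, therefore, $k_1=0$ forces $r_1=0$. Now let each user privately change each $1$ to $0$ with probability $\frac12$, which is channel prefixing as in \cite{ck}. The resulting channel satisfies (A1) and (A2), and its divergences are approximately $0.22$ and $0.13$. Theorem~\ref{th:region}, applied to this channel, achieves $r_1>0$ with $k_1=k_2=0$.

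\textit{Example 4 (growth of $\omega_n$):} Let $\omega_n\sqrt n=2\log n$ and $\phi_1=\phi_2=1$, so that the scheme of \cite{source} is deterministic. If $A_1>0$ and the $\rho_{1,t}$ are small, the sizes given by equality in \eqref{eq:sizeM} and \eqref{eq:sizeK}, suitably rounded, satisfy $\M_1\ge2$ and $\M_1\K_1\le n^{1/4}$. A reliable deterministic code has a non-zero codeword, so $\Pr[X_{1,i}=1]\ge n^{-1/4}$ in some slot. By \eqref{eq:weights} below, $\delta_n\ge cn^{-1/2}$, and thus $\delta_n/\omega_n^2\to\infty$.

\section{Proof of Theorem~\ref{th:code}}\label{sec:ach}

\subsection{Two Single-Letter Estimates}
Let $d(a,x_3)\triangleq\D(\Gamma^Z_{a,x_3}\|\Gamma^Z_{0,x_3})$. By (A1), it is continuous in $a\in[0,1]^2$.

\begin{lemma}\label{lem:taylor}
We have $d(a,x_3)=\frac12v(a,x_3)+O(|a|^3)$. There is a constant $c>0$ such that $v(a,x_3)\ge c|a|^2$ and $d(a,x_3)\ge c|a|^2$ on the whole domains of $v$ and $d$.
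\end{lemma}
\begin{IEEEproof}
Write $\Gamma^Z_{a,x_3}=(1+u)\Gamma^Z_{0,x_3}$. Then $u=\sum_\ell a_\ell f_{\ell,x_3}+O(|a|^2)$, and $u$ has mean zero under $\Gamma^Z_{0,x_3}$. Averaging $(1+u)\log(1+u)=u+u^2/2+O(|u|^3)$ gives the expansion. By (A2), the quadratic form $v$ has a positive minimum on the segment $|a|=1$. This gives the bound on $v$, and hence the bound on $d$ near $0$. Away from $0$, the function $d$ is continuous and positive by (A2), so compactness completes the proof.
\end{IEEEproof}

Fix the messages and keys, and average over the random code under $\Hy=1$. The $n$ slots are then i.i.d. For a generic slot, write $G=(T,U,X_3)$, and let $C_1,C_2$ be the symbols of the selected covert codewords. For $\Ls\subseteq\{1,2\}$ put $C_\Ls=(C_\ell)_{\ell\in\Ls}$ and define
\begin{align*}
\Lambda^Z_\Ls&\triangleq P(Z|G,C_\Ls)/P(Z|G),\\
F_\lambda(Q,Q')&\triangleq\textstyle\sum_{z:Q(z)>0}Q(z)^{1+\lambda}Q'(z)^{-\lambda},\\
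\psi^Z_\ell(\lambda)&\triangleq\phi_\ell\,\E\big[\rho_{\ell,T}\big(F_\lambda(\Gamma^Z_{e_\ell,X_3},\Gamma^Z_{0,X_3})-1\big)\big].
\end{align*}
Define $\Lambda^Y_\Ls$ and $\psi^Y_\ell$ in the same way. For $Q\ll Q'$ we have $F_\lambda(Q,Q')=1+\lambda\D(Q\|Q')+O(\lambda^2)$ as $\lambda\to0$. Hence
\begin{equation}\label{eq:psi}
\begin{aligned}
\psi^Y_\ell(\lambda)&=\lambda\phi_\ell A_\ell+O(\lambda^2),\\
\psi^Z_\ell(\lambda)&=\lambda\phi_\ell B_\ell+O(\lambda^2).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:moment}
For fixed $\lambda$ and $n\to\infty$, the bound
\begin{equation}
\E\big[(\Lambda_\Ls)^\lambda\big]\le1+\alpha\Big(\sum_{\ell\in\Ls}\psi_\ell(\lambda)+o(1)\Big)
\end{equation}
holds for the output $Y$ if $-1<\lambda<0$, and for the output $Z$ if $0<\lambda<1$.
\end{lemma}
\begin{IEEEproof}
Given $G$, the output law is $\Gamma_{a,X_3}$ with $a=\alpha\rho_T\ind\{U\le\phi\}$. Given $(G,C_\Ls)$, it is $\Gamma_{b,X_3}$, where $b_\ell=C_\ell$ if $\ell\in\Ls$ and $U\le\phi_\ell$, and $b_\ell=a_\ell$ otherwise. So the moment equals $\E[F]$ with $F\triangleq F_\lambda(\Gamma_{b,X_3},\Gamma_{a,X_3})$.

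For $a$ near $0$, this $F$ is bounded and continuous in $(a,b)$. For $\lambda<0$ the reason is that both exponents are positive. For $\lambda>0$, the law $\Gamma^Z_{a,X_3}$ is bounded below on the support of $\Gamma^Z_{0,X_3}$, which contains that of $\Gamma^Z_{b,X_3}$ by (A1). We split $\E[F-1]$ according to the number of ones in $C_\Ls$.

\emph{No ones.} If $\lambda<0$, H\"older's inequality gives $F\le1$. If $\lambda>0$, the inequality $t^\lambda\le1+\lambda(t-1)$ gives
\[
F-1\le\lambda\sum_z\frac{(\Gamma_{b,X_3}(z)-\Gamma_{a,X_3}(z))^2}{\Gamma_{a,X_3}(z)}=O(\alpha^2),
\]
because $a$ and $b$ are both $O(\alpha)$.

\emph{Only $C_\ell=1$.} Given $G$, this event has probability $\alpha\rho_{\ell,T}\ind\{U\le\phi_\ell\}+O(\alpha^2)$, and on it $(a,b)\to(0,e_\ell)$. It contributes $\alpha\psi_\ell(\lambda)+o(\alpha)$.

\emph{Two ones.} This event has probability $O(\alpha^2)$.
\end{IEEEproof}

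From now on, $\lambda\in(0,1)$ is a sufficiently small constant, and $\Lambda_i$ denotes the copy in slot $i$ of a ratio $\Lambda$.

\subsection{Reliability}
We may assume that the second decoding step is given the true $W_3$, since this does not change the overall error event. Dividing its metric by $\prod_iP(Y_i|G_i)$ gives the true codeword the score $\prod_i\Lambda_i$, where $\Lambda=\Lambda^Y_{\{\ell\}}$. Given $G^n$, $Y^n$, and the true codeword, each of the $m=\M_\ell-1$ rivals has a score of mean $1$. By Markov's inequality and the union bound, the probability that some rival scores at least as high as the true codeword is at most
\begin{equation}\label{eq:pack}
\E\Big[\min\Big\{1,\frac{m}{\prod_i\Lambda_i}\Big\}\Big]\le m^\lambda\big(\E[\Lambda^{-\lambda}]\big)^n .
\end{equation}
If $\phi_\ell A_\ell=0$, then $m=0$. Otherwise, \eqref{eq:sizeM}, \eqref{eq:psi}, and Lemma~\ref{lem:moment} bound \eqref{eq:pack} by
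\[
\exp\big\{-n\alpha\big(\lambda\xi\phi_\ell A_\ell+O(\lambda^2)+o(1)\big)\big\}\to0 .
\]

Under either hypothesis, the same argument gives \eqref{eq:pack} for the first decoding step, with $m=2\M_3-2$ and $\Lambda=P(Y|T,U,X_3)/P(Y|T,U)$. Here
\[
\E[\Lambda^{-\lambda}]=\E\big[F_{-\lambda}\big(P(\cdot|T,U,X_3),P(\cdot|T,U)\big)\big]
\]
is continuous in $\alpha$. At $\alpha=0$, which is the case $\Hy=0$, it equals $1-\lambda J+O(\lambda^2)$. If $J=0$, then $m=0$. Otherwise, \eqref{eq:size3} bounds \eqref{eq:pack} by $2\exp\{-n(\lambda\xi J+O(\lambda^2)+o(1))\}\to0$.

\subsection{Covertness}
Fix $w_3$ and drop it from $\widehat Q_{w_3}$ and $Q^0_{w_3}$. Let $\overline Q\triangleq\prod_iP_{Z|G}(\cdot|G_i)$ and $\Delta\triangleq\D(\widehat Q\|\overline Q)$, so that
\[
\E[\Delta]=\E\big[\log\big(\widehat Q(Z^n)/\overline Q(Z^n)\big)\big].
\]
The ratio in the logarithm is an average over all pairs of covert codewords. By (A2), a user with $\phi_\ell B_\ell=0$ has only all-zero codewords. We omit such users from the average and from the sets $\Ls$ below.

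Condition on $G^n$, on $Z^n$, and on the two selected codewords and their indices. Consider a pair whose indices agree with the selected ones exactly for the users in $\Ls$. Its other codewords are independent draws, so its term has conditional mean $\prod_i\Lambda^Z_{\Ls,i}$. Such pairs make up a fraction of at most $1/N_\Ls$, where $N_\Ls\triangleq\prod_{\ell\in\Ls}\M_\ell\K_\ell$. Jensen's inequality now yields
\begin{align}
\E[\Delta]&\le\E\Big[\log\Big(1+\sum_{\Ls\ne\emptyset}\frac{\prod_i\Lambda^Z_{\Ls,i}}{N_\Ls}\Big)\Big]\nonumber\\
&\overset{(a)}\le\frac1\lambda\sum_{\Ls\ne\emptyset}N_\Ls^{-\lambda}\big(\E[(\Lambda^Z_\Ls)^\lambda]\big)^n
\overset{(b)}=O(e^{-\kappa n\alpha})\label{eq:cover}
\end{align}
for some $\kappa>0$. Step (a) uses the subadditivity of $t\mapsto t^\lambda$ and $\log(1+t)\le t$. For (b), note that by \eqref{eq:sizeK}, \eqref{eq:psi}, and Lemma~\ref{lem:moment}, the term for $\Ls$ is at most
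\[
\exp\Big\{-n\alpha\Big(\lambda\xi\sum_{\ell\in\Ls}\phi_\ell B_\ell+O(\lambda^2)+o(1)\Big)\Big\}.
\]

Next, we have the identity
\[
\delta_{n,w_3}-\D(\overline Q\|Q^0)=\Delta+\sum_{z^n}(\widehat Q-\overline Q)(z^n)\log\frac{\overline Q(z^n)}{Q^0(z^n)} .
\]
By (A1), the sum runs over the support of $Q^0$, where the logarithm is $O(n\alpha)$. Pinsker's inequality $\|\widehat Q-\overline Q\|_1\le\sqrt{2\Delta}$ gives
\[
\E\big|\delta_{n,w_3}-\D(\overline Q\|Q^0)\big|\le\E[\Delta]+O(n\alpha)\sqrt{\E[\Delta]} .
\]
By \eqref{eq:omega} and \eqref{eq:cover}, this is $o(1/n)$ and hence $o(\omega_n^2)$. Furthermore, Lemma~\ref{lem:taylor} shows that
\[
\frac{\D(\overline Q\|Q^0)}{\omega_n^2}=\frac1{2n}\sum_{i=1}^n\ind\{U_i\le\phi\}\,v(\rho_{T_i},X_{3,i})+O(\alpha).
\]
The summands are bounded and i.i.d.\ with mean $\phi V$. By the law of large numbers, $\E|\delta_{n,w_3}/\omega_n^2-\phi V/2|\to0$.

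\subsection{Choice of the Code}
Let $\varepsilon(w_3)$ be the sum of $|\delta_{n,w_3}/\omega_n^2-\phi V/2|$ and the two error probabilities conditioned on $W_3=w_3$. We have shown that $\E[\varepsilon(w_3)]\le\epsilon_n$ for all $w_3$, where $\epsilon_n\to0$. Choose a realization of the code for which the average of $\varepsilon$ over the $2\M_3-1$ messages is at most $\epsilon_n$. Its best $\M_3$ messages all have $\varepsilon(w_3)\le2\epsilon_n$. Deleting the other messages leaves the remaining divergences unchanged and increases no conditional error probability. This proves Theorem~\ref{th:code}.

\section{Proof of Converse to Theorem~\ref{th:region}}\label{sec:conv}
Consider deterministic codes that achieve $(r_1,r_2,R_3,k_1,k_2)$. Let $a_{\ell,i}\triangleq\Pr[X_{\ell,i}=1\mid\Hy=1]$ and $a_i\triangleq(a_{1,i},a_{2,i})$. Recall that the inputs of the three users are independent. For any law $Q$ of $Z^n$ with marginals $Q_i$,
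\begin{equation}\label{eq:super}
\textstyle\D\big(Q\,\big\|\prod_iQ_i'\big)\ge\sum_i\D(Q_i\|Q'_i),
\end{equation}
since the difference of the two sides is $\D(Q\|\prod_iQ_i)$.

\textit{\underline{Weights:}} Apply \eqref{eq:super} given $W_3$, and then Lemma~\ref{lem:taylor}:
\begin{equation}\label{eq:weights}
\delta_n\ge\sum_i\E[d(a_i,X_{3,i})]\ge c\sum_i|a_i|^2 .
\end{equation}
With the Cauchy--Schwarz inequality, this implies
\begin{equation}\label{eq:small}
\max_i|a_i|\to0,\qquad\sum_i|a_i|\le\sqrt{n\delta_n/c}.
\end{equation}
Regard each slot as a phase. That is, let $T$ be uniform on $\{1,\ldots,n\}$, let $P_{X_3|T=i}$ be the law of $X_{3,i}$, and put $\rho_i\triangleq a_i\sqrt{n/\delta_n}$. Denote the six associated numbers by $A_{\ell,n}$, $B_{\ell,n}$, $V_n$, and $J_n$. By Lemma~\ref{lem:taylor}, \eqref{eq:weights}, and \eqref{eq:small},
\begin{equation}\label{eq:V}
V_n=\frac1{\delta_n}\sum_i\big(2\E[d(a_i,X_{3,i})]+O(|a_i|^3)\big)\le2+o(1).
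\end{equation}

\textit{\underline{Keys:}} Apply \eqref{eq:super} again, now given $(W_1,S_1,W_3)$, which determines $X_1^n$ and $X_3^n$:
\begin{align}
\log(\M_1\K_1)+\delta_n&\ge\I(W_1,S_1;Z^n|W_3)+\delta_n\nonumber\\
&=\E\big[\D(P_{Z^n|W_1,S_1,W_3}\|Q^0_{W_3})\big]\nonumber\\
&\ge\textstyle\sum_i\E\big[d\big((X_{1,i},a_{2,i}),X_{3,i}\big)\big]\nonumber\\
&\ge\textstyle\sum_ia_{1,i}\,\E\big[d\big((1,a_{2,i}),X_{3,i}\big)\big]\nonumber\\
&=\sqrt{n\delta_n}\,\big(B_{1,n}+o(1)\big).\label{eq:key}
\end{align}
The last step uses \eqref{eq:small} and the continuity of $d$ at $e_1$.

\textit{\underline{Messages:}} By Fano's inequality, the entropy of $W_1$ given $(Y^n,S_1,S_2)$ is at most $h(P_{e,1})+P_{e,1}\log\M_1$, and it is zero if $\M_1=1$. In either case it is $o(1)\log\M_1$. Therefore,
\begin{align}
&(1-o(1))\log\M_1\le\I(W_1;Y^n|S_1,S_2,W_2,W_3)\nonumber\\
&\quad\overset{(a)}\le\textstyle\sum_i\I(X_{1,i};Y_i|X_{2,i},X_{3,i})\nonumber\\
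&\quad\overset{(b)}\le\textstyle\sum_ia_{1,i}\,\E\big[\D(\Gamma^Y_{e_1,X_{3,i}}\|\Gamma^Y_{0,X_{3,i}})\big]\nonumber\\
&\qquad\quad+\textstyle\sum_ia_{2,i}\,h(a_{1,i})\nonumber\\
&\quad\overset{(c)}=\sqrt{n\delta_n}\,\big(A_{1,n}+o(1)\big).\label{eq:msg}
\end{align}
Step (a) holds because the channel is memoryless. In (b), the information given $X_{2,i}=1$ is at most $h(a_{1,i})$. Given $X_{2,i}=0$ and $X_{3,i}=x_3$, we use $\I(X;Y)\le\E[\D(P_{Y|X}\|Q')]$ with $Q'=\Gamma^Y_{0,x_3}$. Step (c) follows from \eqref{eq:small}.

By symmetry, \eqref{eq:key} and \eqref{eq:msg} also hold for User 2. For User~3, Fano's inequality under $\Hy=0$ directly gives
\begin{equation}\label{eq:msg3}
(1-P_{e,0})\log\M_3\le nJ_n+\log2 .
\end{equation}

\textit{\underline{Six phases and the limit:}} The six numbers are $P_T$-averages of continuous functions of $(P_{X_3|T=t},\rho_t)$. For each $n$, this pair ranges over the product of a simplex and a closed square. The Fenchel--Eggleston--Carath\'eodory theorem \cite[Appendix~A]{egk} states that each point in the convex hull of a connected compact subset of $\mathbb R^6$ is a convex combination of at most six points of that subset. For each $n$, we can thus choose parameters with $\tau=6$ that give the same six numbers.

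By \eqref{eq:V} and Lemma~\ref{lem:taylor}, the products $P_T(t)|\rho_t|^2$ are bounded uniformly in $n$. Pass to a subsequence along which $P_{TX_3}$ converges, and along which $\rho_t$ converges for every phase of positive limiting probability. Any other phase has $P_T(t)|\rho_t|=O(\sqrt{P_T(t)})\to0$. Its contribution to $A_{\ell,n}$ and $B_{\ell,n}$ therefore vanishes, while its contribution to $V_n$ is non-negative. The limiting parameters thus satisfy $A_\ell=\lim A_{\ell,n}$, $B_\ell=\lim B_{\ell,n}$, $J=\lim J_n$, and $V\le2$.

Divide \eqref{eq:key} and \eqref{eq:msg} by $\sqrt{n\delta_n}$ and \eqref{eq:msg3} by $n$. Since $\delta_n/\sqrt{n\delta_n}\to0$, the limit along the subsequence is \eqref{eq:det}. This completes the converse.

\section{Summary and Discussion}
Under (A1) and (A2), we have proved that padded codes achieve the region of \cite{source} and that deterministic codes cannot leave it. The sparsity of the covert codewords is handled by Lemma~\ref{lem:moment} in the coding theorem and by two uses of \eqref{eq:super} in the converse. The proof also identifies the role of padding: when \eqref{eq:cross} fails, the random symbols of one user can partly cancel the other user's effect at the warden, at no cost in key. The region for arbitrary randomized encoders can be larger still, as Example~3 shows, and we have not determined it.

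\end{document}
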